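# How Wide Can a Neural Estimator Be? Sharp Thresholds for Three $\mathsf f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural estimator of a statistical distance maximizes an empirical variational objective over a class of networks. For shallow sigmoid networks with parameters in $[-1,1]$, known consistency guarantees let the width $k$ grow like $\log n$ for the Kullback–Leibler (KL) divergence, and like a small power of the sample size $n$ for the chi-squared divergence and the squared Hellinger distance. This paper determines how wide the network can actually be. For densities bounded above and below on $[0,1]^d$ with a continuous ratio, the KL estimator is consistent if and only if $\log k=o(n^{1/(2d)})$. The chi-squared estimator breaks down at $\log k\asymp n^{1/(2d)}\sqrt{\log n}$, and the Hellinger estimator is consistent if and only if $\log k=o(n^{1/d})$. For KL, almost sure convergence and convergence in mean have two strictly smaller thresholds, which we also identify. Once its approximation error is negligible, the KL estimator is either asymptotically efficient or inconsistent. The analysis compares networks with polynomials of degree proportional to $\log k$, and traces the failure of the first two estimators to the samples near a corner of the support.

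## 1. Introduction

Many statistical distances (SDs) between probability measures $P$ and $Q$ can be written as
$$\sup_f\ \mathbb E_P[f]-\mathbb E_Q[\gamma\circ f] \tag{1}$$
for a convex function $\gamma$. Substituting sample means and restricting $f$ to a tractable class turns (1) into an estimator (Nguyen et al., 2010). When the class consists of neural networks (NNs), the result is called a neural estimator (NE), the best known example being that of Belghazi et al. (2018). A network that is too small misses the maximizer of (1), and one that is too large fits the noise. We ask at what size the second failure occurs.

### 1.1 The Width of a Neural Estimator

Sreekumar, Zhang and Goldfeld (2021) studied this tradeoff for the KL divergence, the $\chi^2$ divergence and the squared Hellinger distance $H^2$. Their consistency theorems concern the class
$$\mathcal G_k:=\Big\{x\mapsto b_0+\sum_{i=1}^k\beta_i\,\phi(w_i\cdot x+b_i):\ |w_{i,j}|,|b_i|,|\beta_i|,|b_0|\le1\Big\},\qquad \phi(t)=\frac1{1+e^{-t}}. \tag{2}$$
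Assuming that the maximizer of (1) is continuous, they prove almost sure (a.s.) convergence when $k_n\to\infty$ slowly enough. They require $k_n\le(\frac12-\alpha)\log n$ for KL, $k_n=O(n^{(1-\alpha)/5})$ for $\chi^2$, and a condition implying $k_n=o(n^{1/3})$ for $H^2$.

Sreekumar and Goldfeld (2022) use the same class for consistency, with an $\ell^1$ bound on $w_i$ that changes nothing below. They also obtain the error bound $O(k^{-1/2}+n^{-1/2})$ for other classes under a spectral norm condition. Related guarantees cover random feature algorithms (Foss and Lamperski, 2025) and least squares reformulations (Bach, 2026a). These results give sufficient conditions. In the other direction, Bach (2026b) discusses when the empirical KL objective with linear features is unbounded, in a high-dimensional Gaussian model. To our knowledge, no necessary condition on the width in (2) is known.

### 1.2 Contributions

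We find the largest admissible order of $\log k_n$ for each divergence and each mode of convergence, when the densities are bounded above and below on $[0,1]^d$ and have a continuous ratio.

| | In probability | Almost surely | In mean |
|---|---|---|---|
| KL | $o(n^{1/(2d)})$ | $(n/\log\log n)^{1/(2d)}$ | $n^{1/(2d+1)}$ |
| $\chi^2$ | $n^{1/(2d)}\sqrt{\log n}$ | $n^{1/(2d)}\sqrt{\log n}$ | $n^{1/(2d)}\sqrt{\log n}$ |
| $H^2$ | $o(n^{1/d})$ | $o(n^{1/d})$ | $o(n^{1/d})$ |

Entries written with $o(\cdot)$ are necessary and sufficient, and the others are sharp up to a constant factor. For KL, the admissible width thus rises from $\log n$ to the exponential of a power of $n$. We also show that the KL estimator has the efficient normal limit all the way up to its consistency threshold, provided that its approximation error is negligible.

The analysis has two steps. We first show that $\mathcal G_k$ behaves like the polynomials of degree $m\asymp\log k$. Counting their dimension suggests a threshold at $m^d\asymp n$, which is correct for $H^2$. However, such a polynomial can isolate a corner region of volume $m^{-2d}$, and the unbounded objectives of KL and $\chi^2$ exploit the few samples there. The second step quantifies this effect and shows that nothing fails earlier.

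The relation $n\asymp m^{2}$ is familiar from polynomial approximation on an interval. It governs the growth of polynomials bounded on an equispaced grid (Coppersmith and Rivlin, 1992) and, up to logarithms, the stability of least squares on uniform random points (Cohen et al., 2013; Xu and Zhang, 2024). Barron and Sheu (1991) analyzed polynomial exponential families under the stronger condition $m^3/n\to0$. The thresholds above require estimates that lose no logarithmic factor in any dimension. For $\chi^2$, they must also hold beyond the range in which least squares is known to be stable.

### 1.3 Notation

Throughout, $\mathcal X=[0,1]^d$, $|B|$ is the Lebesgue measure of $B$, and $\|\cdot\|_j$ is the norm of $L^j(\mathcal X)$. We write $Pu=\int u\,dP$ and $\operatorname{osc}_Bu=\sup_Bu-\inf_Bu$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The space of real polynomials of degree at most $m$ in each variable is $\Pi_m$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and on the density bound $L$ defined below, and may change between occurrences. In non-asymptotic statements, "large" means larger than such a constant.

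## 2. Background and Preliminaries

**Statistical distances.** Let $\mathcal P_L$ be the set of pairs $(P,Q)$ with Lebesgue densities $p,q:\mathcal X\to[1/L,L]$ whose ratio $r=p/q$ is continuous. The three divergences correspond to the following functions $\gamma$ and maximizers $f$ in (1). In each case $\gamma'\circ f=r$.

| Divergence | $\gamma(t)$ | $f$ |
|---|---|---|
| $\mathsf D_{\mathsf{KL}}=P\log r$ | $e^t-1$ | $\log r$ |
| $\chi^2=Q(r-1)^2$ | $t+t^2/4$ | $2(r-1)$ |
| $H^2=2-2\int\sqrt{pq}$ | $t/(1-t)$ for $t<1$ | $1-r^{-1/2}$ |

**Polynomial inequalities.** We use the following classical facts. See DeVore and Lorentz (1993) for general background.

**(P1)** *Markov–Bernstein* (Ditzian and Totik, 1987, Ch. 8). For a polynomial $u$ of degree at most $m$ on $[0,1]$ and $j\in\{1,2\}$, we have $\|\sqrt{t(1-t)}\,u'\|_j\le Cm\|u\|_j$ and $\|u'\|_j\le Cm^2\|u\|_j$.

**(P2)** *De la Vallée Poussin means.* There is a linear map $V_m:L^1(\mathcal X)\to\Pi_{2m}$ that fixes every element of $\Pi_m$ and has norm at most $C$ on both $L^1$ and $L^2$. For $d=1$, this is Theorem 2.6.3 of Dai and Xu (2013) applied to zonal functions on the two-dimensional sphere. Tensor products give the general case.

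**(P3)** *Remez inequality* (Brudnyi and Ganzburg, 1973). If $s$ has total degree at most $N$, $B$ is a convex body and $E\subseteq B$, then $\sup_B|s|\le(4d|B|/|E|)^N\sup_E|s|$. Hence, with $A:=(8d)^d$, every $s\in\Pi_\ell$ satisfies $|s|\ge A^{-\ell}\sup_B|s|$ on at least half of $B$.

**(P4)** *Bernstein–Walsh.* If $u\in\Pi_m$ and each coordinate of $\zeta\in\mathbb C^d$ is within distance $R$ of $[0,1]$, then $|u(\zeta)|\le e^{2dm\sqrt R}\|u\|_\infty$.

**(P5)** *Legendre basis.* The space $\Pi_m$ has an orthonormal basis $(e_\alpha)$ with $\|e_\alpha\|_\infty^2\le(2m+1)^d$. Moreover, $\|u\|_\infty\le(m+1)^d\|u\|_2$ on $\Pi_m$.

**Empirical measures.** The sets $\{u>0\}$, $u\in\Pi_m$, have VC dimension at most $(m+1)^d$. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. For a class of VC dimension at most $V$, each of the following bounds holds simultaneously for all its members $E$ (Boucheron et al., 2005, Secs. 3 and 5):
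$$|\mu_n(E)-\mu(E)|\le C\sqrt{V/n}+t\quad\text{with probability at least }1-e^{-2nt^2}, \tag{3}$$
$$|\mu_n(E)-\mu(E)|\le C\sqrt{\delta\,(\mu(E)\wedge\mu_n(E))}+C\delta\quad\text{with probability at least }1-n^{-2}, \tag{4}$$
where $\delta=V(\log n)/n$.

## 3. Width Thresholds for Neural Estimation

We first define the estimators and state two technical results, one on approximation and one on sampling. We then treat the three divergences in turn. Unless stated otherwise, $(P,Q)\in\mathcal P_L$. The proofs are in the Appendix.

### 3.1 The Estimators

Let $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$ be independent. Let $P_n,Q_n$ be the empirical measures of the first $n$ samples, and put $J_n(g):=P_ng-Q_n(\gamma\circ g)$. For KL and $\chi^2$, the NEs $\hat D_{k,n}$ and $\hat\chi^2_{k,n}$ equal $\sup_{g\in\mathcal G_k}J_n(g)$ with the corresponding $\gamma$. Following Sreekumar et al. (2021), the Hellinger NE uses a truncation parameter $t\in(0,1]$:
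$$\hat H^2_{k,t,n}:=\sup_{g\in\mathcal G_k}J_n\big((1-t)\wedge g\big).$$

The oracle statistic $J_n(f)$ is an unbiased estimate of the divergence. In terms of the centered linear functional $\Delta_n(u):=P_nu-Q_n(ru)$,
$$J_n(f+u)=J_n(f)+\Delta_n(u)-Q_n\big[\gamma(f+u)-\gamma(f)-\gamma'(f)u\big]. \tag{5}$$
The last bracket is nonnegative, and overfitting occurs when it fails to offset $\Delta_n(u)$.

### 3.2 Sup-norm Comparison with Polynomials

**Theorem 1 (Networks and polynomials).** *There are $\kappa\in(0,1/8]$ and $C_0\ge1$, depending only on $d$, such that the following hold in the sup-norm for all large $k$.*

*(i) Every $g\in\mathcal G_k$ is within $1/k$ of $\Pi_{m_k}$, where $m_k:=\lceil C_0\log k\rceil$.*

*(ii) Every $u\in\Pi_m$ with $m\le\kappa\log k$ and $\|u\|_\infty\le k^\kappa$ is within $k^{-\kappa}$ of $\mathcal G_k$.*

Set $\varepsilon_k:=\min_{g\in\mathcal G_k}\|f-g\|_\infty$. By part (ii) and the Weierstrass theorem, $\varepsilon_k\to0$. The theorems of Jackson and Bernstein give $\varepsilon_k=O(\log^{-s}k)$ if $f$ is $s$-Hölder, and $\varepsilon_k=O(k^{-a})$ for some $a>0$ if $f$ is analytic near $\mathcal X$.

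**Remark 1 (Relation to previous results).** Part (i) is a standard consequence of analyticity (cf. Livni et al., 2014). Part (ii) follows the idea of Mhaskar (1996) of producing monomials by differentiating in the weights. We use high-order differentiation formulas, which keep the output weights exponential in $m$.

### 3.3 Sampling of Polynomials

Let $\Psi(t):=\min_{a+b=t}(|a|+b^2)$ be the Huber function. It equals $t^2$ for $|t|\le\frac12$ and $|t|-\frac14$ otherwise, and it satisfies $\Psi(t+t')\le2\Psi(t)+2\Psi(t')$. Define
$$\Xi_{m,n}:=\sup_{u\in\Pi_m\setminus\{0\}}\frac{\Delta_n(u)}{\|u\|_2},\qquad \Lambda_{m,n}:=\sup_{u\in\Pi_m\setminus\{0\}}\frac{\|u\|_2^2}{Q_nu^2},\qquad S_{m,n}:=\sup_{u\in\Pi_m}\Big[\Delta_n(u)-\frac{Q_n\Psi(u)}{8L^2}\Big].$$
Since $\Xi_{m,n}^2=\sum_\alpha\Delta_n(e_\alpha)^2$, (P5) and the inequalities of Rosenthal and Minkowski give
$$\mathbb E\,\Xi_{m,n}^2\le Cm^d/n,\qquad\text{and}\qquad \mathbb E\,\Xi_{m,n}^{20}\le C(m^d/n)^{10}\ \text{ if }m^d\le n. \tag{6}$$

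**Theorem 2 (Sampling inequalities).**

*(i) For all $m,N\ge1$, there is an event $\mathcal E_{m,N}$ of probability at least $1-Ce^{-cN/m^{2d}}$ on which $S_{m,n}\le C\,\Xi_{2m,n}^2$ for every $n\in[N,2N]$.*

*(ii) There is a constant $c_*>0$ such that, for large $n$ and $m=\lfloor c_*n^{1/(2d)}\sqrt{\log n}\rfloor$, some event $\mathcal F_n$ of probability at least $1-e^{-2m}$ satisfies $\mathbb E[\Lambda_{m,n}^{10}\mathbf 1_{\mathcal F_n}]\le Cn^{5/2}$.*

**Remark 2 (Proof techniques).** Part (i) adapts the oscillation argument behind positive quadrature on scattered nodes (Mhaskar et al., 2001; see Neumayer et al., 2026, for random nodes). We run it in $L^1$ and $L^2$ at once, which gives both the sharp failure probability and a quadratic remainder. Part (ii) applies the small-ball method (Koltchinskii and Mendelson, 2015) to local Taylor polynomials.

### 3.4 Thresholds for the Three Divergences

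#### KL Divergence

The relevant parameter is $\lambda:=n/\log^{2d}k$. Up to constants, it is the expected number of samples in the smallest corner region that the network can isolate.

**Theorem 3 (KL non-asymptotic bounds).** *For all large $k$ and $n$:*

*(i) There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-c\lambda}$ such that*
$$\mathbb E\big[|\hat D_{k,n}-J_n(f)|\,\mathbf 1_{\mathcal E}\big]\le C\Big(\varepsilon_k^2+\frac1k+\frac{\log^dk}n\Big).$$

*(ii) $\mathbb P(\hat D_{k,n}\ge k^{\kappa/2})\ge e^{-C(1+\lambda)}$.*

The exponents in the two parts match up to constants, and this yields three thresholds. Below, inequalities on $k_n$ are required only for all sufficiently large $n$.

**Theorem 4 (KL thresholds).** *There are constants $c,C$ such that the following hold for every sequence $k_n\to\infty$, with $\hat D_n:=\hat D_{k_n,n}$.*

*(i) $\hat D_n\to\mathsf D_{\mathsf{KL}}$ in probability if and only if $\log k_n=o(n^{1/(2d)})$. If $n^{-1/(2d)}\log k_n\to\infty$, then $\hat D_n\to\infty$ in probability.*

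*(ii) If $\log k_n\le c(n/\log\log n)^{1/(2d)}$, then $\hat D_n\to\mathsf D_{\mathsf{KL}}$ a.s. If $\log k_n\ge C(n/\log\log n)^{1/(2d)}$, then $\limsup_n\hat D_n=\infty$ a.s.*

*(iii) If $\log k_n\le cn^{1/(2d+1)}$, then $\mathbb E|\hat D_n-\mathsf D_{\mathsf{KL}}|=O(\varepsilon_{k_n}^2+k_n^{-1}+n^{-1/2})$. If $\log k_n\ge Cn^{1/(2d+1)}$, then $\mathbb E\hat D_n\to\infty$.*

The overfitting term $(\log^dk)/n$ in Theorem 3 equals $(n\lambda)^{-1/2}$. It is therefore $o(n^{-1/2})$ exactly when the estimator is consistent.

**Corollary 1 (Efficient or inconsistent).** *Suppose that $\varepsilon_{k_n}^2+k_n^{-1}=o(n^{-1/2})$. Then $\hat D_n\to\mathsf D_{\mathsf{KL}}$ in probability if and only if*
$$\sqrt n\,(\hat D_n-\mathsf D_{\mathsf{KL}})\ \xrightarrow{d}\ \mathcal N\big(0,\ \operatorname{Var}_P(\log r)+\operatorname{Var}_Q(r)\big).$$

**Remark 3 (Feasible distributions).** This variance is the efficiency bound for KL estimation (see Berrett and Samworth, 2023). If $\log r$ is $s$-Hölder with $s>d/2$, the NE attains it whenever $n^{1/(4s)}\ll\log k_n\ll n^{1/(2d)}$. If $\log r$ is analytic near $\mathcal X$, as for truncated Gaussians, every width from a suitable power of $n$ up to $\exp(o(n^{1/(2d)}))$ is efficient.

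**Remark 4 (Donsker–Varadhan form).** Theorems 3 and 4 and Corollary 1 also hold for the objective $P_ng-\log Q_ne^g=\max_{b\in\mathbb R}J_n(g+b)$. It lies between $J_n(g)$ and $2k+2$, and Lemma 1 in the Appendix is unaffected by the shift because $\Pi_m$ contains the constants.

#### $\chi^2$ Divergence

The KL objective explodes along any direction $u$ with $P_nu>0$ that is nonpositive at the $Y_i$. The $\chi^2$ objective also penalizes negative values, so $u$ must be very small in absolute value at every $Y_i$. This costs a factor $\sqrt{\log n}$ in the degree.

**Theorem 5 ($\chi^2$ threshold).** *There are constants $c,C$ such that the following hold for every sequence $k_n\to\infty$.*

*(i) If $\log k_n\le cn^{1/(2d)}\sqrt{\log n}$, then $\hat\chi^2_{k_n,n}\to\chi^2$ a.s. and in mean.*

*(ii) If $\log k_n\ge Cn^{1/(2d)}\sqrt{\log n}$, then $\hat\chi^2_{k_n,n}\to\infty$ a.s.*

Theorems 4 and 5 use density bounds that Sreekumar et al. (2021) do not assume. Under their hypotheses alone, nearly linear width is still admissible.

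**Proposition 1 (No density bounds).** *Let $P\ll Q$ be probability measures on $\mathcal X$, and consider KL or $\chi^2$. If the maximizer $f$ is continuous, $k_n\to\infty$ and $k_n=o(n/\log^{d+1}n)$, then the NE converges a.s. to the divergence.*

#### Squared Hellinger Distance

Each sample contributes at most $1/n$ to the Hellinger objective. A few corner samples are therefore harmless, and the dimension count decides.

**Theorem 6 ($H^2$ threshold).** *Let $k_n\to\infty$, and let $t_n\to0$ at any rate.*

*(i) If $\log k_n=o(n^{1/d})$, then $\hat H^2_{k_n,t_n,n}\to H^2$ a.s. and in mean, for arbitrary probability measures $P,Q$ on $\mathcal X$.*

*(ii) Otherwise, convergence to $H^2$ in probability fails for every $(P,Q)\in\mathcal P_L$.*

**Remark 5 (Width and output weights).** The proofs use only Theorem 1 and the facts that $\mathcal G_k$ is compact, contains $0$ and is bounded by $k+1$. These remain true for networks of width $k'$ with $|\beta_i|\le a$, where $a\ge1$ and $k:=ak'$, provided that $k'\ge2\log^{d+1}k$. The thresholds therefore also describe networks of polynomial width with large output weights.

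## 4. Concluding Remarks

We determined the widths at which the NEs built on (2) stop being consistent. The thresholds are exponential in a power of $n$. They differ among the three divergences and, for KL, among the three modes of convergence.

Our constants depend on $d$, and the results concern the global maximum of the objective, which gradient methods need not reach. The KL and $\chi^2$ thresholds come from the corners of the cube, so we expect other exponents for smooth supports or for densities that vanish at the boundary. Those cases remain open, as do non-analytic activations and growing inner weights.

## Appendix

### A. Proof of Theorem 1

*Part (i).* The function $\phi$ is holomorphic near $[-d-1,d+1]$. By Bernstein's theorem, it is within $Ce^{-cm}$ of a polynomial of degree $m$ on that interval. Replacing $\phi$ by this polynomial in all $k$ neurons changes $g$ by at most $Cke^{-cm}$. This is at most $1/k$ for $m=m_k$ and large $C_0$.

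*Part (ii).* Let $\theta_{i\nu}$ be the coefficient of $t^i$ in the $\nu$th Lagrange polynomial for the nodes $0,1/N,\ldots,1$. The coefficients of its numerator have total absolute value at most $2^N$, and its denominator has absolute value $\nu!(N-\nu)!/N^N$. Hence $\sum_{i,\nu}|\theta_{i\nu}|\le4^NN^N/N!\le11^N$. Interpolating in each variable gives
$$\sum_\alpha|u_\alpha|\le11^{dN}\|u\|_\infty\qquad\text{for }u=\sum_\alpha u_\alpha x^\alpha\in\Pi_N. \tag{7}$$

The expansion $\phi(t)=\frac12+\sum_{l\ge0}2t/(t^2+(2l+1)^2\pi^2)$ shows that the Taylor coefficients of $\phi$ at $0$ satisfy $|\phi_j|\le1$ for all $j$, and $|\phi_j|\ge2\pi^{-j-1}$ for odd $j$.

Let $N\ge2(dm+1)$, $0<a\le1/(2d+2)$ and $\bar x=(1,x)$. Given $\alpha\in\{0,\ldots,m\}^d$, choose $\alpha_0\in\{0,1\}$ so that $j=\alpha_0+\cdots+\alpha_d$ is odd. The functional
$$F\mapsto\sum_{\nu\in\{0,\ldots,N\}^{d+1}}\Big(\prod_{i=0}^d\theta_{\alpha_i\nu_i}\Big)F(\nu/N)$$
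has norm at most $11^{(d+1)N}$. It extracts the coefficient of $w_0^{\alpha_0}\cdots w_d^{\alpha_d}$ from every polynomial of degree at most $N$.

Apply it to $F(w)=\phi(a\,w\cdot\bar x)$, which differs from its Taylor polynomial of degree $N$ by at most $((d+1)a)^N$ on $[0,1]^{d+1}$. The result is a combination of the neurons $\phi(a\,\nu\cdot\bar x/N)$ that is within $(11^{d+1}(d+1)a)^N$ of
$$\frac{\phi_j\,a^j\,j!}{\alpha_0!\cdots\alpha_d!}\,x^\alpha .$$
Since $j\le N/2$, this prefactor has absolute value at least $\pi^{-N}a^{N/2}$.

Fix $a$ by $11^{d+2}(d+1)\pi\sqrt a=1/e$. Divide by the prefactor and sum over the monomials of $u$, using (7) in degree $m$. We obtain weights $\beta_\nu$ with
$$\Big\|u-\sum_\nu\beta_\nu\,\phi(a\,\nu\cdot\bar x/N)\Big\|_\infty\le e^{-N}\|u\|_\infty,\qquad\sum_\nu|\beta_\nu|\le e^{C_1N}\|u\|_\infty,$$
where $C_1=C_1(d)\ge1$.

Take $N=\lfloor(\log k)/(2C_1)\rfloor$ and $\kappa=1/(8dC_1)$. For large $k$, the condition $N\ge2(dm+1)$ holds and the error is at most $k^{-\kappa}$. Splitting each neuron into $\lceil|\beta_\nu|\rceil$ equal copies brings all parameters into $[-1,1]$. The number of neurons used is at most $k^{5/8}+(N+1)^{d+1}\le k$. ∎

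### B. Proof of Theorem 2

#### Part (i)

Let $\eta\in(0,1/(2L)]$ be a constant to be fixed, and put $M=\lceil m/\eta\rceil\ge2m$. Cut $[0,1]$ at the points $\sin^2(\pi i/(2M))$. The $i$th interval has length $\sin\frac{\pi(2i-1)}{2M}\sin\frac\pi{2M}$. Writing $h(t)$ for this length when $t$ lies in that interval, we have
$$\frac{i\wedge(M+1-i)}{M^2}\le h(t)\le C\Big(\frac{\sqrt{t(1-t)}}M+\frac1{M^2}\Big). \tag{8}$$
Products of these intervals partition $\mathcal X$ into boxes $B$.

*Oscillation.* On an interval $I$, we have $u(t)=|I|^{-1}\int_I\big(u(y)+\varrho(t,y)|I|u'(y)\big)dy$ for a kernel with $|\varrho|\le1$. Using this identity in each variable gives
$$\operatorname{osc}_Bu\le\frac2{|B|}\sum_{\emptyset\ne\omega\subseteq\{1,\ldots,d\}}\int_B|\partial_\omega u|\prod_{i\in\omega}h(x_i)\,dx,$$
where $\partial_\omega=\prod_{i\in\omega}\partial_i$. By Jensen's inequality, (8), and (P1) applied in each variable of $\omega$,
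$$\Big(\sum_B|B|(\operatorname{osc}_Bu)^j\Big)^{1/j}\le C\eta\|u\|_j,\qquad u\in\Pi_{2m},\ j\in\{1,2\}, \tag{9}$$
with $C$ independent of $\eta$.

*The event.* Let $\mathcal E_{m,N}$ be the event that $P_n(B)$ and $Q_n(r\mathbf 1_B)$ are both within $\eta|B|$ of $P(B)$, for all boxes $B$ and all $n\in[N,2N]$. By the maximal form of Bernstein's inequality, a given box fails with probability at most $4e^{-c_\eta N|B|}$. Put $\xi=c_\eta N/M^{2d}$. By (8) and the inequality $i_1\cdots i_d\ge1+\sum_l(i_l-1)$,
$$\mathbb P(\mathcal E_{m,N}^c)\le4\cdot2^d\sum_{i_1,\ldots,i_d\ge1}e^{-\xi i_1\cdots i_d}\le\frac{4\cdot2^de^{-\xi}}{(1-e^{-\xi})^d}.$$
This gives the stated probability for $\xi\ge1$, and the statement is trivial for $\xi<1$. On $\mathcal E_{m,N}$ we also have $Q_n(B)\ge|B|/(2L^3)$.

*The inequality.* Work on $\mathcal E_{m,N}$, fix $u\in\Pi_m$, and let $Z=\int_{\mathcal X}\Psi(u)\,dx$. Write $u=a_0+b_0$ with $|a_0|+b_0^2=\Psi(u)$ pointwise. By (P2), the polynomials $a=V_ma_0$ and $b=V_mb_0$ in $\Pi_{2m}$ satisfy
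$$u=a+b,\qquad\|a\|_1+\|b\|_2^2\le CZ.$$
For $x,y\in B$, we have $\Psi(u(x))\le2\Psi(u(y))+2\operatorname{osc}_Ba+2(\operatorname{osc}_Bb)^2$. Hence (9) gives $Z\le2\sum_B|B|\inf_B\Psi(u)+C\eta Z$. For small $\eta$, it follows that $Z\le8L^3Q_n\Psi(u)$.

Next, split $a$ on each box into its mean and a remainder. The signed measure $\Delta_n$ satisfies $|\Delta_n(\mathbf 1_B)|\le2\eta|B|$ and has total variation at most $C|B|$ on $B$. Therefore
$$|\Delta_n(a)|\le2\eta\|a\|_1+C\sum_B|B|\operatorname{osc}_Ba\le C\eta Z.$$
Since $\Delta_n(b)\le\Xi_{2m,n}\|b\|_2$, we conclude that
$$\Delta_n(u)-\frac{Q_n\Psi(u)}{8L^2}\le C\,\Xi_{2m,n}\sqrt Z-\Big(\frac1{64L^5}-C\eta\Big)Z.$$
The constants here do not depend on $\eta$. Fixing $\eta$ small and maximizing over $Z\ge0$ proves the claim. ∎

#### Part (ii)

Set $A_1=(8L^3)^{1/2}A$, $\beta=1/(8\log A_1)$ and $\eta=e^{-2d-1/\beta}/(4A_1)$. We show that, for small $c_*$ and large $n$,
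$$\mathbb P\big(\Lambda_{m,n}>4A_1^{2\ell}\big)\le A_1^{-21\ell}\qquad\text{for all integers }\ell\in[\beta\log n,m]. \tag{10}$$
Given (10), take $\mathcal F_n=\{\Lambda_{m,n}\le4A_1^{2m}\}$, so that $\mathbb P(\mathcal F_n^c)\le e^{-2m}$. With $\ell_0=\lceil\beta\log n\rceil$,
$$\mathbb E[\Lambda_{m,n}^{10}\mathbf 1_{\mathcal F_n}]\le(4A_1^{2\ell_0})^{10}+\sum_{\ell\ge\ell_0}(4A_1^{2\ell+2})^{10}A_1^{-21\ell}\le Cn^{5/2}.$$

To prove (10), put $R=\ell^2/m^2\le1$ and partition $\mathcal X$ into equal cubes of side $h\in[\eta R/2,\eta R]$. By the choice of $m$,
$$nh^d\ge W\ell^d,\qquad W:=\big(\eta\beta/(2c_*^2)\big)^d,$$
and $W$ can be made as large as we wish. In particular, there are at most $n\le e^{\ell/\beta}$ cubes.

*Good cubes.* Call a cube $B$ good if both of the following hold:

- it contains at least $nh^d/(2L)$ of the points $Y_1,\ldots,Y_n$;
- for every $s\in\Pi_\ell$, a fraction at least $1/(4L^2)$ of the points in $B$ satisfy $|s|\ge A^{-\ell}\sup_B|s|$.

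By (P3), each set in the second condition has probability at least $1/(2L^2)$ under $Q(\cdot\mid B)$. These sets form a class of VC dimension at most $(2\ell+1)^d$. Apply Chernoff's bound to the number of points in $B$, and then (3) conditionally on that number. For large $W$, a cube fails to be good with probability at most $2e^{-cW\ell^d}$. All cubes are therefore good except with probability at most $2e^{\ell/\beta-cW\ell^d}\le A_1^{-21\ell}$.

*Local approximation.* Let $u\in\Pi_m$ with $\|u\|_2=1$. By (P5), $\|u\|_\infty\le n\le e^{\ell/\beta}$. For a cube $B$ with center $x_B$, let $s_B$ be the Taylor polynomial of $u$ at $x_B$ of total degree $\ell$.

For $x\in B$, (P4) bounds $t\mapsto u(x_B+t(x-x_B))$ by $e^{2d\ell}\|u\|_\infty$ on the complex disc $|t|\le1/\eta$. Cauchy's estimates then give
$$|u(x)-s_B(x)|\le e^{(2d+1/\beta)\ell}\sum_{j>\ell}\eta^j\le(4A_1)^{-\ell}.$$

Let $s=\sum_Bs_B\mathbf 1_B$. If all cubes are good, then $Q_ns^2\ge A^{-2\ell}\|s\|_2^2/(8L^3)\ge A_1^{-2\ell}\|s\|_2^2$. Two applications of the triangle inequality yield
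$$(Q_nu^2)^{1/2}\ge A_1^{-\ell}-2(4A_1)^{-\ell}\ge\tfrac12A_1^{-\ell},$$
which proves (10). ∎

### C. Two Lemmas for the KL and $\chi^2$ Divergences

Both estimators take values in $[0,k+2]$, because $0\in\mathcal G_k$, $\|g\|_\infty\le k+1$ and $\gamma\ge-1$. Let $g_k\in\mathcal G_k$ attain $\varepsilon_k$. Then $\varepsilon_k\le\|f\|_\infty\le C$, and
$$|\Delta_n(g_k-f)|\le C\varepsilon_k,\qquad\mathbb E|\Delta_n(g_k-f)|\le C\varepsilon_k/\sqrt n\le C(\varepsilon_k^2+1/n). \tag{11}$$

**Lemma 1 (Error decomposition).** *Let $k$ be large and $m\ge m_k$. With $R_{k,n}:=|\Delta_n(g_k-f)|+C(\varepsilon_k^2+1/k)$,*
$$|\hat D_{k,n}-J_n(f)|\le S_{m,n}+R_{k,n},\qquad|\hat\chi^2_{k,n}-J_n(f)|\le2\Lambda_{m,n}\Xi_{m,n}^2+R_{k,n},$$
*where the second bound applies when $\Lambda_{m,n}<\infty$.*

*Proof.* Taking $u=g_k-f$ in (5) shows that each estimator is at least $J_n(f)-R_{k,n}$.

For the upper bounds, let $g\in\mathcal G_k$. By Theorem 1(i), $g-f=u+w$ with $u\in\Pi_m$ and $\|w-(g_k-f)\|_\infty\le2/k$. Thus $|\Delta_n(w)|+\|w\|_\infty^2\le R_{k,n}$.

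For KL, comparing second derivatives gives $e^t-1-t\ge\Psi(t)/4$. The bracket in (5), evaluated at $g-f$, is therefore at least
$$\frac{\Psi(u+w)}{4L^2}\ge\frac{\Psi(u)}{8L^2}-w^2,$$
which gives the first bound.

For $\chi^2$, the bracket equals $(u+w)^2/4\ge u^2/8-w^2$. Moreover,
$$\Delta_n(u)-\frac{Q_nu^2}8\le\Xi_{m,n}\|u\|_2-\frac{\|u\|_2^2}{8\Lambda_{m,n}}\le2\Lambda_{m,n}\Xi_{m,n}^2.\qquad∎$$

The next lemma supplies all the lower bounds for these two divergences. Its KL test function, a square multiplied by one unsquared factor, is a classical device in quadrature theory (see, e.g., Kuperberg, 2006). Put $z(x)=(x_1+\cdots+x_d)/d$ and $K_0=792d^2$.

**Lemma 2 (Overfitting at a corner).** *There is a constant $K\ge eK_0$ with the following property. Let $k$ be large, and let the integers $\ell\ge2$ and $\nu\ge1$ satisfy*
$$4d\ell\nu\le\kappa\log k,\qquad(eK_0)^{2d\ell}\le k^{\kappa/4}. \tag{12}$$
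*Set $\rho=\nu^{-2}$ and $\mathcal T=\{x\in\mathcal X:z(x)\le K\rho\}$. Fix values of $Y_1,\ldots,Y_n$ of which at most $\ell^d$ lie in $\mathcal T$. Then, with probability at least $1-e^{-cn\rho^d}$ over $X_1,\ldots,X_n$,*
$$\hat D_{k,n}\ge k^{\kappa/2}\qquad\text{and}\qquad\hat\chi^2_{k,n}\ge e^{2d\ell}/n-4. \tag{13}$$

*Proof.* We build a polynomial concentrated at the corner and use it in both objectives.

*A localized polynomial.* Since $\dim\Pi_\ell>\ell^d$, some nonzero $s\in\Pi_\ell$ vanishes at every $Y_i\in\mathcal T$. Normalize it so that $\sup_{[0,\rho]^d}|s|=1$. By (P3), the set $G=\{x\in[0,\rho]^d:|s(x)|\ge A^{-\ell}\}$ has $P(G)\ge\rho^d/(2L)$. Let $\zeta=1\vee(z/\rho)$. Applying (7) to $s(\rho\,\cdot)$ gives $|s|\le(11d\zeta)^{d\ell}$ on $\mathcal X$.

The Fejér kernel defines a polynomial $F$ of degree $\nu-1$ through
$$F(\sin^2\theta)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2.$$
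It satisfies $0\le F(z)\le1/\zeta$ on $\mathcal X$, and $F(z)\ge4/\pi^2>1/3$ when $z\le\rho$. The polynomial $v=(72d)^{d\ell}\,s\,F(z)^{2d\ell}$ belongs to $\Pi_{2d\ell\nu-1}$ and satisfies
$$v(Y_i)=0\ \text{ if }Y_i\in\mathcal T,\qquad|v|\ge1\ \text{ on }G,\qquad|v|\le(K_0/\zeta)^{d\ell}\ \text{ on }\mathcal X. \tag{14}$$

*A direction with positive mean.* Let $u=\big(1-z/(K\rho)\big)v^2\in\Pi_{4d\ell\nu}$. Then $u(Y_i)\le0$ for every $i$, and $u\ge\frac12$ on $G$. The negative part $u_-$ is supported on $\{\zeta>K\}$. There, since $2d\ell\ge d+2$,
$$u_-\le K^{-1}K_0^{d+2}\zeta^{-d-1}\le1.$$
Hence $\|u\|_\infty\le K_0^{2d\ell}$. Integration gives $Pu_-\le C\rho^d/K$, with $C$ independent of $K$. Fix $K$ so large that $Pu_-\le P(G)/8$.

The function $w=\frac12\mathbf 1_G-u_-$ satisfies $w\le u$, $|w|\le1$, $Pw\ge3P(G)/8$ and $Pw^2\le P(G)$. By Bernstein's inequality, $P_nw\ge P(G)/8$ with probability at least $1-e^{-cn\rho^d}$. On this event, $P_nu\ge\rho^d/(16L)$ and some $X_i$ lies in $G$.

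*KL.* By (12) and Theorem 1(ii), some $g\in\mathcal G_k$ is within $1$ of $k^{3\kappa/4}u$. Then $g(Y_i)\le1$ for all $i$, so
$$J_n(g)\ge k^{3\kappa/4}\rho^d/(16L)-e.$$
Since $\nu\le\log k$, this exceeds $k^{\kappa/2}$ for large $k$.

*$\chi^2$.* Likewise, some $g\in\mathcal G_k$ is within $1$ of $e^{2d\ell}v^2$. By (14) and $K\ge eK_0$, we have $g(Y_i)\in[-1,2]$ for all $i$, so $Q_n(\gamma\circ g)\le3$. Also $P_ng\ge e^{2d\ell}/n-1$. ∎

Note that $Q(\mathcal T)\le C_2\rho^d$, where $C_2:=L(dK)^d$. We record one consequence. Let $n$ be large and $2\le\ell\le\log^2n$, and take $\nu=\lceil(8C_2n)^{1/(2d)}\ell^{-1/2}\rceil$. Then $nQ(\mathcal T)\le\ell^d/8$ and $n\rho^d\ge c\ell^d$. By Chernoff's bound, more than $\ell^d$ of the $Y_i$ lie in $\mathcal T$ with probability at most $(e/8)^{\ell^d}$. Lemma 2 therefore gives
$$\log k\ge C\sqrt\ell\,n^{1/(2d)}\quad\Longrightarrow\quad\mathbb P\big(\text{(13) holds}\big)\ge1-2e^{-c\ell^d}. \tag{15}$$

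### D. KL Divergence

#### Proof of Theorem 3

Part (i) follows from Lemma 1, Theorem 2(i), (6) and (11), with $\mathcal E=\mathcal E_{m_k,n}$.

For part (ii), take $\ell=2$ and $\nu=\big\lceil\frac\kappa{16d}\big(\log k\wedge n^{1/(2d)}\big)\big\rceil$ in Lemma 2. For large $k$ and $n$, condition (12) holds, $Q(\mathcal T)\le\frac12$, and
$$c(1+\lambda)\le n\rho^d\le C(1+\lambda).$$
No $Y_i$ lies in $\mathcal T$ with probability $(1-Q(\mathcal T))^n\ge e^{-2C_2n\rho^d}$. Multiplying by $1-e^{-cn\rho^d}$ proves the claim. ∎

#### Proof of Theorem 4

*Part (i).* Let $\lambda_n=n/\log^{2d}k_n$. If $\lambda_n\to\infty$, then Theorem 3(i) and the law of large numbers for $J_n(f)$ give consistency. Otherwise, $\lambda_n$ is bounded along a subsequence. On that subsequence, Theorem 3(ii) shows that $\hat D_n\ge k_n^{\kappa/2}$ with probability bounded away from zero.

If $\lambda_n\to0$, then (15) applies eventually for each fixed $\ell$. Letting $\ell\to\infty$ shows that $\hat D_n\to\infty$ in probability.

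*Part (ii), convergence.* For $N=2^j$, let $m(j)=\max_{N\le n\le2N}m_{k_n}$. If the constant $c$ in the hypothesis is small enough, Theorem 2(i) gives $\mathbb P(\mathcal E^c_{m(j),N})\le Cj^{-2}$ for large $j$.

Since $m(j)^d\le C\sqrt N$, (6) shows that $\sum_j\sum_{n=2^j}^{2^{j+1}}\mathbb E\,\Xi_{2m(j),n}^{20}$ is finite. By the Borel–Cantelli lemma, $\max_{2^j\le n\le2^{j+1}}S_{m(j),n}\to0$ a.s. Lemma 1, (11) and the strong law complete the argument.

*Part (ii), divergence.* Take $\ell=2$ and $\nu_n=\lceil(8C_2n/\log\log n)^{1/(2d)}\rceil$. If $C$ is large enough, (12) holds eventually. The corresponding quantities satisfy $Q(\mathcal T_n)\le(\log\log n)/(8n)$ and $n\rho_n^d\to\infty$.

Let $n_j=2^{j^2}$. The events
$$\{Y_i\notin\mathcal T_{n_j}\text{ for all }n_{j-1}<i\le n_j\}$$
are independent. For large $j$, their probabilities are at least $e^{-2n_jQ(\mathcal T_{n_j})}\ge j^{-1/2}$. Also, $\sum_jn_{j-1}Q(\mathcal T_{n_j})<\infty$. By the two Borel–Cantelli lemmas, there are a.s. infinitely many $n$ for which $\mathcal T_n$ contains none of $Y_1,\ldots,Y_n$.

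Condition on the whole sequence $(Y_i)$. Along these $n$, Lemma 2 shows that the conditional probability of $\{\hat D_n\ge k_n^{\kappa/2}\}$ tends to one. Hence this event occurs infinitely often a.s.

*Part (iii).* By Theorem 3(i) and $0\le\hat D_{k,n}\le k+2$,
$$\mathbb E|\hat D_{k,n}-\mathsf D_{\mathsf{KL}}|\le C\Big(n^{-1/2}+\varepsilon_k^2+\frac1k+\frac{\log^dk}n+ke^{-c\lambda}\Big).$$
If $\log k\le c'n^{1/(2d+1)}$ with $c'$ small, then $ke^{-c\lambda}\le\exp(-n^{1/(2d+1)})$ and $(\log^dk)/n\le n^{-1/2}$.

If instead $\log k\ge C'n^{1/(2d+1)}$, then $\lambda\le(C')^{-2d-1}\log k$. For large $C'$, Theorem 3(ii) gives $\mathbb E\hat D_{k,n}\ge k^{\kappa/2}e^{-C(1+\lambda)}\ge ck^{\kappa/4}$. ∎

#### Proof of Corollary 1

By Theorem 4(i), consistency forces $\lambda_n\to\infty$. Theorem 3(i) then shows that $\sqrt n(\hat D_n-J_n(f))\to0$ in probability. The central limit theorem for $J_n(f)=P_n\log r-Q_nr+1$ gives the stated limit. The converse is immediate. ∎

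### E. $\chi^2$ Divergence

#### Proof of Theorem 5

For part (i), let $m$ be as in Theorem 2(ii). If $c$ is small, then $m\ge m_{k_n}\ge\log k_n$ for large $n$. By the Cauchy–Schwarz inequality and (6),
$$\mathbb E\big[(\Lambda_{m,n}\Xi_{m,n}^2)^5\,\mathbf 1_{\mathcal F_n}\big]\le C\big(n^{1/4}m^d/n\big)^5\le Cn^{-5/4}\log^{5d/2}n.$$
This bound is summable in $n$, and so is $\mathbb P(\mathcal F_n^c)$. Lemma 1, (11) and the strong law give a.s. convergence. Convergence in mean also follows, because $\mathcal F_n^c$ contributes at most $Ck_ne^{-2m}\le Ce^{-m}$ to the expected error.

For part (ii), apply (15) with $\ell=\lceil C'\log n\rceil$, where $C'\ge1$ is chosen so that $e^{-c\ell^d}\le n^{-2}$. By the Borel–Cantelli lemma, a.s. $\hat\chi^2_{k_n,n}\ge n-4$ for all large $n$. ∎

#### Proof of Proposition 1

Here the constants may depend on $f$. The ratio $r=dP/dQ$ is bounded, and in the KL case it is also bounded away from zero. These are the only properties of $(P,Q)$ used in (11) and in the lower bounds on the bracket in the proof of Lemma 1. The polynomial $u$ in that proof satisfies $\|u\|_\infty\le3k$, and $u^2\ge\Psi(u)$. It therefore suffices to bound $\Delta_n(u)-c_0Q_n\Psi(u)$, for a fixed $c_0>0$, over $u\in\Pi_{m_k}$ with $\|u\|_\infty\le3k$.

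Let $\delta=(\log^{d+1}n)/n$. The sets $\{u>t\}\cap\{r>t'\}$ form a class of VC dimension at most $Cm_k^d$. Apply (4) to both samples, use $P\le CQ$, and integrate over $t'$ to handle the weight $r$. Almost surely, for all large $n$,
$$|\Delta_n(\mathbf 1_E)|\le C\sqrt{\delta\,Q_n(E)}+C\delta\qquad\text{for all }E=\{u>t\}.$$
Put $\tau(t)=Q_n(|u|>t)$. Since $\Psi'(t)=1$ for $t>\frac12$, the layer-cake formula gives
$$\Delta_n(u)-c_0Q_n\Psi(u)\le\int_0^{3k}\Big[C\sqrt{\delta\tau(t)}+C\delta-c_0\tau(t)\mathbf 1_{\{t>1/2\}}\Big]dt\le C\big(\sqrt\delta+k\delta\big).$$
The right-hand side tends to zero for $k=k_n$. ∎

### F. Squared Hellinger Distance

#### Proof of Theorem 6

Write $\hat H_n^2=\hat H^2_{k_n,t_n,n}$. With $h=t_n\vee(1-g)$, the objective equals $2-P_nh-Q_nh^{-1}$. Thus $\hat H_n^2\in[0,2]$, and convergence in probability is equivalent to convergence in mean.

*Part (i), upper bound.* Let $p,q$ now denote densities with respect to $\mu=P+Q$, and fix $T\ge1$. The objective is at most $2-P_n(h\wedge T)-Q_n(h^{-1}\wedge T)$. Both integrands are monotone, $T^2$-Lipschitz functions of $g$ with values in $[0,T]$.

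Replace $g$ by the polynomial from Theorem 1(i), and apply (3) to its level sets. Almost surely, for all large $n$ and uniformly in $g$, each empirical mean differs from its expectation by at most
$$\frac{2T^2}{k_n}+T\Big(C\sqrt{m_{k_n}^d/n}+n^{-1/3}\Big),$$
which tends to zero. Pointwise, $p(h\wedge T)+q(h^{-1}\wedge T)\ge2\sqrt{pq}\wedge Tp\wedge Tq$. Hence, almost surely,
$$\limsup_n\hat H_n^2\le2-\int\big(2\sqrt{pq}\wedge Tp\wedge Tq\big)\,d\mu.$$
The right-hand side decreases to $H^2$ as $T\to\infty$.

*Part (i), lower bound.* Let $h_T$ be $\sqrt{q/p}$ clipped to $[1/T,T]$. Then $ph_T+q/h_T$ is at most $p+q$ and converges pointwise to $2\sqrt{pq}$. Approximating $h_T$ in $L^1(\mu)$ gives a continuous $h>0$ for which $2-Ph-Qh^{-1}$ is arbitrarily close to $H^2$.

By Theorem 1(ii), some $g_n\in\mathcal G_{k_n}$ converge uniformly to $1-h$, and the truncation is eventually inactive for them. The strong law gives $\liminf_n\hat H_n^2\ge H^2$ a.s.

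*Part (ii).* Pass to a subsequence on which $\log k_n\ge\tau n^{1/d}$ for some $\tau>0$. Put $\nu=\lfloor(1\wedge\frac{\kappa\tau}2)\,n^{1/d}\rfloor$.

The $\nu$ fundamental Hermite–Fejér polynomials for the Chebyshev nodes of $[0,1]$ have degree less than $2\nu$. They are nonnegative on $[0,1]$, sum to one, and each equals one at its own node. For large $\nu$, at least $\nu/4$ nodes lie in $[\frac14,\frac34]$. By Bernstein's derivative inequality, the polynomial attached to such a node is at least $\frac12$ on an interval of length $c/\nu$.

The tensor products $\psi_i\in\Pi_{2\nu}$ of these polynomials form a partition of unity on $\mathcal X$. At most three of them have $P\psi_i>\frac14$. Hence at least $c\nu^d$ of them satisfy
$$P\psi_i\le\tfrac14,\qquad P(\psi_i\ge\tfrac12)\ge c\nu^{-d}\ge c/n.$$
For each of these, some $X_j$ with $j\le n$ has $\psi_i(X_j)\ge\frac12$ with probability at least $c$. Jensen's inequality and the Marcinkiewicz–Zygmund moment inequality then give
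$$\mathbb E|\Delta_n(\psi_i)|\ge\mathbb E|P_n\psi_i-P\psi_i|\ge\frac cn\,\mathbb E\Big[\Big(\sum_{j\le n}(\psi_i(X_j)-P\psi_i)^2\Big)^{1/2}\Big]\ge\frac cn.$$
The random polynomial $u_n=\sum_i\operatorname{sign}(\Delta_n(\psi_i))\,\psi_i$ therefore satisfies $\|u_n\|_\infty\le1$ and $\mathbb E\Delta_n(u_n)\ge c\nu^d/n\ge c_\tau>0$.

Fix $\delta\in(0,1/(4L)]$. By the Weierstrass theorem and Theorem 1(ii), there are $g_n\in\mathcal G_{k_n}$ with $\|g_n-f-\delta u_n\|_\infty\to0$, uniformly in the data. Since $f\le1-1/L$, eventually $g_n\le1-1/(2L)\le1-t_n$. On this range $\gamma''\le16L^3$, so (5) yields
$$\mathbb E\hat H_n^2\ge H^2+c_\tau\delta-8L^3\delta^2-o(1).$$
For small $\delta$, the bias stays bounded away from zero along the subsequence. Since $\hat H_n^2$ is bounded, it cannot converge to $H^2$ in probability. ∎
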